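\documentclass[paper=a4,numbers=noendperiod,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem}
\setlist[enumerate]{label=(\arabic*),leftmargin=*,itemsep=0mm,topsep=1mm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand*{\IP}{\mathbb{P}}
\newcommand*{\IE}{\mathbb{E}}
\newcommand*{\IR}{\mathbb{R}}
\newcommand*{\IH}{\mathbb{H}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\Exp}{\operatorname{Exp}}
\renewcommand*{\Re}{\operatorname{Re}}
\renewcommand*{\Im}{\operatorname{Im}}

\title{Identifiability of dependent triggers in the Sibuya default model}
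\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the default model behind Sibuya copulas, dependence can come from a common jump process and from the copula of the default triggers. It is asked whether, for given hazard processes, the law of the default times determines the trigger copula. For constant positive drifts $\mu_i$ and a common L\'evy subordinator, the answer is shown to be affirmative in every dimension if the Laplace exponent of each hazard process is injective on the half-plane $\Re z\ge1$. This condition is also necessary if the jumps have finite activity or if the drifts are equal. For Poisson jumps of rate $\lambda$ and size $H$ it reads $\min_i\mu_i\ge\lambda He^{-H}$. In this stationary setting the trigger copula is identifiable whenever jumps account for at most one half of each default intensity, and one half is best possible. Below the Poisson threshold, with equal drifts, the Sibuya copula itself is also generated by dependent triggers. A consequence for first-to-default contracts is described, and a sufficient condition is given for Poisson jumps with time-dependent intensities.
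\end{abstract}

\minisec{Keywords}
Sibuya copulas, dependent triggers, identifiability, subordinators, univalent functions, default modeling.
\minisec{MSC2010}
62H05, 60G51, 60E10, 30C55, 91G40.

\section{Introduction}

A \textit{Sibuya copula} is the survival copula of the times at which hazard processes with a common jump component cross independent exponential thresholds. The class was introduced by Hofert and Vrins (2010). In their Section 5.2 they also allow the thresholds, or \textit{triggers}, to be dependent, and they compute the resulting law of the default times. The goal of this paper is to study the inverse problem: once the hazard processes are specified, does the law of the default times determine the copula of the triggers?

Without jumps it does, since the two copulas then coincide. A jump, however, passes over a whole interval of trigger values. One may still expect that nothing is lost as long as every hazard process has a positive drift, so that no trigger value is out of reach. This turns out to be false. For stationary hazard processes with positive drifts, we show that the trigger copula is identifiable if the Laplace exponents are injective on the complex half-plane $\Re z\ge1$. We prove the converse for compound Poisson jumps with arbitrary positive drifts, and for arbitrary jumps with equal drifts.

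Two features of this criterion are worth noting. It is checked one name at a time, although the law of a single default time carries no information on the trigger copula. Moreover, it often reduces to an elementary inequality. We illustrate this with Poisson jumps of constant size, which serve as a working example and exhibit a sharp threshold. Below it, we give explicit dependent triggers that produce exactly the same default law as independent ones.

Section \ref{sec.model} sets up the model and relates the problem to earlier work. Section \ref{sec.ident} contains the main theorem and its consequences. Section \ref{sec.app} turns to first-to-default contracts, Section \ref{sec.gen} to time-dependent intensities, and Section \ref{sec.concl} sums up. The proofs are collected in the Appendix.

\section{A default model with dependent triggers}\label{sec.model}

\subsection{The joint survival function}

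Let $d\ge2$. Name $i\in\{1,\dots,d\}$ has the \textit{hazard process}
\begin{align*}
X_{i,t}:=M_i(t)+J_t,\quad t\ge0.
\end{align*}
Here $M_i$ is deterministic, continuous and increasing, $J$ is a right-continuous increasing jump process with independent increments, and $M_i(0)=J_0=0$. The vector $\bm U$ of triggers is independent of $J$. Its distribution function is a copula $D$, the \textit{trigger copula}. With the unit exponential variables $E_i:=-\log U_i$, the default times are
\begin{align*}
\tau_i:=\inf\{t\ge0:X_{i,t}\ge E_i\}.
\end{align*}
Since $\{\tau_i>t\}=\{E_i>X_{i,t}\}$, their joint survival function is
\begin{align}
S_D(\bm t)=\IE\bigl[D(e^{-X_{1,t_1}},\dots,e^{-X_{d,t_d}})\bigr],\quad\bm t\in[0,\infty)^d.\label{S}
\end{align}
If $D$ is the independence copula, the survival copula of $\bm\tau$ is a Sibuya copula.

Up to Section \ref{sec.gen} we work under the following stationarity assumption (``S''): $M_i(t)=\mu_it$ with $\mu_i>0$, and $J$ is a subordinator without drift or killing, with L\'evy measure $\nu\neq0$. Then $\IE[e^{-zX_{i,t}}]=e^{-t\Phi_i(z)}$ for $\Re z>0$, with the \textit{Laplace exponents}
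\begin{align*}
\Phi_i(z):=\mu_iz+\Psi(z),\qquad\Psi(z):=\int_{(0,\infty)}(1-e^{-zx})\,\nu(dx).
\end{align*}
Whatever $D$ is, $\tau_i$ is exponential with intensity $\Phi_i(1)=\mu_i+\Psi(1)$. We call $\Psi(1)/\Phi_i(1)$ the \textit{jump share} of name $i$.

\begin{example}[Working example]
The working example (``E'') is the case of (S) in which $J_t=HN_t$, for a constant $H>0$ and a Poisson process $N$ of rate $\lambda>0$. Thus
\begin{align*}
\Phi_i(z)=\mu_iz+\lambda(1-e^{-Hz}).
\end{align*}
This is the constant-parameter model studied in detail by Hofert and Vrins (2010). It goes back to Hull and White (2008).
\end{example}

\subsection{The inverse problem}

\begin{definition}
For given $M_1,\dots,M_d$ and a given law of $J$, the trigger copula is \textit{identifiable} if $D\mapsto S_D$ is injective on the set of all $d$-dimensional copulas.
\end{definition}

The margins of $S_D$ do not depend on $D$, so under (S) one may equally well replace $S_D$ by the survival copula of $\bm\tau$. The hazard processes cannot be left unrestricted, because that survival copula, used as a trigger copula in a model without jumps, reproduces $S_D$.

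Dependent triggers were used by Li (2000) with deterministic intensities and by Sch\"onbucher and Schubert (2001) with stochastic ones. The structure theory for common jumps mostly concerns independent triggers; see Mai and Scherer (2009), Mai et al.\ (2016), Sloot (2020), and Gueye and Quintos (2025). Gueye et al.\ (2026) study the identification of such models under dependent censoring. The closest results on unknown threshold laws seem to be those of Abbring (2012), carried further to interdependent durations by Abbring and Yu (2026). Abbring's L\'evy process has no upward jumps, so it never overshoots a threshold. Overshoot is precisely the difficulty here, and we know of no earlier work on the injectivity of (\ref{S}).

\section{Identifiability of the trigger copula}\label{sec.ident}

For $a>0$, let $\IH_a:=\{z\in\mathbb C:\Re z\ge a\}$. Note that this half-plane is closed.

\subsection{A single hazard process}

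We first need two uniqueness statements for functions of one variable.

\begin{lemma}\label{lem.shift}
Assume (S) and fix $t\ge0$. If $f:[0,\infty)\to\mathbb C$ is bounded and continuous and $\IE[f(y+J_t)]=0$ for all $y\ge0$, then $f=0$.
\end{lemma}

\begin{proposition}\label{prop.single}
Assume (S), let $a>0$, and let $\Phi_i$ be injective on $\IH_a$. If $f:[0,\infty)\to\mathbb C$ is continuous, $f(x)=O(e^{-ax})$, and $\IE[f(X_{i,t})]=0$ for all $t\ge0$, then $f=0$.
\end{proposition}

\begin{proof}
See Appendices \ref{app.shift} and \ref{app.single}.
\end{proof}

Injectivity cannot be dropped, as $f(x)=e^{-z_1x}-e^{-z_2x}$ with $\Phi_i(z_1)=\Phi_i(z_2)$ shows. Proposition \ref{prop.single} is essentially a statement on generators of the convolution algebra $L^1(0,\infty)$. The link between generators and univalence, and the method of proof, are due to Newman et al.\ (1963); see also Newman (1964). We include a full proof for Laplace exponents. Under (E), the proposition is a version of the classical uniqueness theorem for Abel interpolation, see Boas (1954, Chapter 9). The contribution of the next subsection is the passage to copulas, where the names have different drifts but share their jumps, and where the margins are prescribed.

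\subsection{The main result}

\begin{theorem}\label{main}
Assume (S) and let $d\ge2$.
\begin{enumerate}
\item If $\Phi_1,\dots,\Phi_d$ are injective on $\IH_1$, then the trigger copula is identifiable. More generally, suppose that they are injective on $\IH_a$ for some $a\ge1$. If $S_D=S_{D'}$ and $D(\bm u)-D'(\bm u)=O(\min_iu_i^a)$, then $D=D'$.
\item Suppose that some $\Phi_j$ is not injective on $\IH_1$. If $\nu$ is finite, or if $\mu_k=\mu_j$ for some $k\ne j$, then the trigger copula is not identifiable.
\item Suppose that some $\Phi_j$ is not injective on the interior of $\IH_1$ and that $\mu_k=\mu_j$ for some $k\ne j$. Then every copula $D$ with a density bounded away from zero is the midpoint of a non-degenerate segment of trigger copulas that all yield $S_D$.
\end{enumerate}
In particular, if $J$ is a compound Poisson process or if $\mu_1=\dots=\mu_d$, the trigger copula is identifiable if and only if every $\Phi_i$ is injective on $\IH_1$.
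\end{theorem}

\begin{proof}
See Appendices \ref{app.suff} and \ref{app.nec}.
\end{proof}

The abscissa $1$ comes from the upper Fr\'echet bound: on the exponential scale, a difference of two copulas is at most $e^{-\max_ix_i}$ in absolute value.

\subsection{Explicit conditions}

\begin{corollary}\label{cor.cond}
Under (S), each of the following conditions makes the trigger copula identifiable.
\begin{enumerate}
\item $\min_i\mu_i\ge\int xe^{-x}\,\nu(dx)$.
\item Every name has jump share at most $1/2$.
\item $\nu$ has a completely monotone density.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{app.cor}.
\end{proof}

Condition (3) covers gamma, inverse Gaussian and tempered stable subordinators, as well as exponentially distributed jump sizes, however small the positive drifts are. Jumps of constant size behave differently.

\begin{corollary}[Working example]\label{cor.WE}
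Under (E), in every dimension $d\ge2$, the trigger copula is identifiable if and only if
\begin{align}
\min_i\mu_i\ge\lambda He^{-H}.\label{threshold}
\end{align}
\end{corollary}

\begin{proof}
Sufficiency is Corollary \ref{cor.cond} (1). If $\mu_j<\lambda He^{-H}$, then $\Phi_j'(z)=\mu_j+\lambda He^{-Hz}$ vanishes at
\begin{align}
z_0:=\alpha+\ii\pi/H,\qquad\alpha:=H^{-1}\log(\lambda H/\mu_j)>1.\label{z0}
\end{align}
So $\Phi_j$ is not injective on the interior of $\IH_1$, and Theorem \ref{main} (2) applies.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Condition (\ref{threshold}) says that no jump share exceeds $(e^H-1)/(e^H-1+H)$. This bound tends to $1/2$ as $H\downarrow0$. Hence the constant in Corollary \ref{cor.cond} (2) is best possible.
\item For large $a$, every $\Phi_i$ is injective on $\IH_a$, see (\ref{Lip}) below. Thus, under (S), two trigger copulas with the same default law coincide as soon as they agree on $\{\min_iu_i\le\eps\}$ for some $\eps>0$.
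\item The copulas form a compact set in the uniform norm, and $D\mapsto S_D$ is continuous. In the identifiable case, $D$ therefore depends continuously on $S_D$.
\end{enumerate}
\end{remark}

If the drifts are equal and (\ref{threshold}) fails, Theorem \ref{main} (3) applies to the independence copula. The Sibuya copula is then also generated by dependent triggers. For two names these can be written down.

\begin{example}[Working example]\label{ex.hidden}
Assume (E) with $d=2$ and $\mu_1=\mu_2=\mu<\lambda He^{-H}$. Write $X$ and $\Phi$ for the common hazard process and its exponent, and take $z_0$ and $\alpha$ from (\ref{z0}). Let $f(y):=ye^{-\alpha y}\sin(\pi y/H)$ for $y\ge0$ and $f(y):=0$ for $y<0$. Define
\begin{align}
D_\eps(u_1,u_2):=u_1u_2+\eps\,u_2^2(1-u_2)\,f\bigl(\log(u_2/u_1)\bigr),\label{Deps}
\end{align}
extended continuously to $[0,1]^2$. This function has the boundary values of a copula. With $x_i:=-\log u_i$ and $b(x):=e^{-2x}-e^{-3x}$, the perturbation equals $\eps b(x_2)f(x_1-x_2)$. Since $f(0)=f'(0)=0$, the function $D_\eps$ has the density
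\begin{align*}
1+\eps e^{x_1+x_2}\bigl(b'(x_2)f'(x_1-x_2)-b(x_2)f''(x_1-x_2)\bigr).
\end{align*}
The coefficient of $\eps$ is bounded because $\alpha>1$. So $D_\eps$ is a copula for small $\vert\eps\vert$.

For $t_1\le t_2$ we have $f(X_{t_1}-X_{t_2})=0$. For $s:=t_1-t_2>0$, the increment $X_{t_1}-X_{t_2}$ is independent of $X_{t_2}$ and distributed as $X_s$, and
\begin{align*}
\IE[f(X_s)]=-\Im\IE\bigl[X_se^{-z_0X_s}\bigr]=-\Im\bigl(s\Phi'(z_0)e^{-s\Phi(z_0)}\bigr)=0.
\end{align*}
Hence $S_{D_\eps}$ does not depend on $\eps$.
\end{example}

\section{An application to first-to-default contracts}\label{sec.app}

Under deterministic interest and recovery rates, two trigger copulas with the same $S_D$ give the same price to every contract written on the default times. They may nevertheless disagree about the effect of a change in the intensities.

Consider a first-to-default swap with maturity $T$, continuous premium, interest rate $r\ge0$ and recovery rate $R<1$. With $G(t):=\IP(\min_i\tau_i>t)$, its fair spread is
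\begin{align}
s^\ast=(1-R)\biggl(\frac{1-e^{-rT}G(T)}{\int_0^Te^{-rt}G(t)\,dt}-r\biggr),\label{spread}
\end{align}
see Hofert and Vrins (2010, Section 4). Take the model of Example \ref{ex.hidden}, keep the trigger copula (\ref{Deps}), and raise the drift of the first name to $\mu+\delta$. Then $X_{1,t}-X_{2,t}=\delta t$, and (\ref{S}) gives
\begin{align*}
G(t)=e^{-(\Phi(2)+\delta)t}+\eps f(\delta t)\bigl(e^{-\Phi(2)t}-e^{-\Phi(3)t}\bigr).
\end{align*}
For $\delta=0$ the spread is $(1-R)\Phi(2)$, whatever $\eps$ is. For $0<\delta<H/T$, the coefficient of $\eps$ is positive on $(0,T]$, so (\ref{spread}) is strictly decreasing in $\eps$. The stressed spread can thus lie on either side of the value $(1-R)(\Phi(2)+\delta)$ obtained with independent triggers.

In this example, not even a perfect calibration to the joint default law determines the outcome of a single-name stress scenario. Under (\ref{threshold}), such a calibration determines $D$, and with it the outcome of every scenario of this kind.

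\section{Generalization to time-dependent intensities}\label{sec.gen}

Sibuya copulas admit functional parameters, and then there is no single Laplace exponent to test. The reduction to one variable in the proof of Theorem \ref{main} remains available. Combined with an estimate of Gontcharoff (1930), it yields a sufficient condition. Let $\varrho_0\approx0.278$ be the positive solution of $\varrho e^{1+\varrho}=1$.

\begin{proposition}\label{prop.gen}
Let $J_t=HN_t$, where $H>0$ and $N$ is a Poisson process with continuous mean function $\Lambda$. Let $M_1,\dots,M_d$ be strictly increasing and unbounded. If
\begin{align}
\liminf_{t\to\infty}\frac{He^{-H}\Lambda(t)}{\min_iM_i(t)}<\varrho_0,\label{liminf}
\end{align}
then the trigger copula is identifiable.
\end{proposition}

\begin{proof}
See Appendix \ref{app.gen}.
\end{proof}

Condition (\ref{liminf}) places no restriction on the jump intensity over any finite horizon. It holds for the affine intensities in Figures 1 and 2 of Hofert and Vrins (2010), for which the limit is $e^{-10}$. By Corollary \ref{cor.WE}, $\varrho_0$ cannot be replaced by a number larger than $1$.

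\section{Conclusion}\label{sec.concl}

For stationary hazard processes with positive drifts, injectivity of the Laplace exponents on $\Re z\ge1$ guarantees that the default law determines the trigger copula. The condition is exact for compound Poisson jumps and for equal drifts. For Poisson jumps of constant size it gives the threshold $\lambda He^{-H}$. Below this threshold, with equal drifts, dependent triggers can reproduce the Sibuya copula while responding differently to stress.

Two questions are not settled here. We do not know whether the condition is necessary when $\nu$ is infinite and no name that violates it shares its drift with another name. We also do not know the best constant in (\ref{liminf}).

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem.shift}}\label{app.shift}

Write $J_t=A_\eps+B_\eps$, where $A_\eps$ is the sum of the jumps larger than $\eps$. The two terms are independent. If $\nu_\eps$ is the restriction of $\nu$ to $(\eps,\infty)$ and $\vert\nu_\eps\vert$ is its mass, the law of $A_\eps$ is the convolution exponential of $t(\nu_\eps-\vert\nu_\eps\vert\delta_0)$. Changing the sign of the exponent gives its convolution inverse, a finite signed measure on $[0,\infty)$. Integrating $\IE[f(y+v+J_t)]=0$ in $v$ against this inverse yields $\IE[f(y+B_\eps)]=0$. As $J$ has no drift, $B_\eps\to0$ almost surely for $\eps\downarrow0$. Hence $f(y)=0$.\qed

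\subsection{Proof of Proposition \ref{prop.single}}\label{app.single}

We use four classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item A function that is continuous on a closed Jordan domain and analytic inside is a uniform limit of polynomials (Rudin, 1987, Theorem 20.5).
\item A bounded zero-free analytic function on the unit disc is the product of a bounded outer function and a singular inner function. The measure of the latter vanishes on every open arc across which the function continues analytically (Garnett, 1981, Sections II.5 and II.6).
\item The polynomial multiples of a bounded outer function are dense in the Hardy space $\mathcal H^2$ (Beurling's theorem; Rudin, 1987, Theorem 17.23).
\item There is a constant $c$ with the following property. If $Q\in L^1(\IR)$ and $q(x):=\int e^{\ii xy}Q(y)\,dy$ vanishes for $x\le0$, then $\int_0^\infty\vert q(x)\vert x^{-1}dx\le c\Vert Q\Vert_1$ (Hille and Tamarkin, 1935; Duren, 1970, Chapter 11).
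\end{enumerate}
Drop the index $i$. The function $\Phi$ is analytic for $\Re z>0$. On $\IH_a$ we have $\Re\Phi\ge\mu a$, $\vert\Phi'\vert\le\Phi'(a)$, and
\begin{align*}
\vert\Psi(z)\vert\le\int\min\{2,\vert z\vert x\}\,\nu(dx)=o(\vert z\vert),\quad\vert z\vert\to\infty.
\end{align*}
Thus $\Phi(z)/z\to\mu$. For $\varphi:=1/\Phi$, the derivative $\varphi'=-\Phi'/\Phi^2$ is therefore integrable on the line $\Re z=a$. Let $\Vert\cdot\Vert_1$ be the $L^1$-norm on this line. Let $\mathcal A$ be the algebra of functions that are continuous on $\IH_a\cup\{\infty\}$ and analytic in the open half-plane. The substitution $z=a+(1+\zeta)/(1-\zeta)$ identifies $\mathcal A$ with the disc algebra.

\textit{Step 1: polynomials in $\varphi$ are uniformly dense in $\mathcal A$.} The function $\varphi$ belongs to $\mathcal A$ and vanishes only at $\infty$, so it is injective on $\IH_a\cup\{\infty\}$. Its range is a closed Jordan domain whose interior is the image of the open half-plane. For $b\in\mathcal A$, apply (F1) to $b\circ\varphi^{-1}$.

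\textit{Step 2: $\Phi'$ is outer.} As a function of $\zeta$, it is bounded, and it has no zeros in the disc because $\Phi$ is injective. It continues analytically across the unit circle, except possibly at $\zeta=1$. By (F2), its inner factor is $e^{-\ell(z-a)}$ for some $\ell\ge0$. Since $\Phi'(x)\ge\mu>0$ for all real $x\ge a$, we have $\ell=0$. By (F3), there are $b_n\in\mathcal A$ with $b_n\Phi'\to1$ in $\mathcal H^2$, and hence
\begin{align}
\int_\IR\bigl\vert1-(b_n\Phi')(a+\ii y)\bigr\vert\,\frac{dy}{1+y^2}\to0.\label{outer}
\end{align}

\textit{Step 3: approximation of derivatives.} Fix $s>0$ and let $h(z):=1/(z+s)$. The functions $c_n:=b_n\Phi^2h^2$ belong to $\mathcal A$, and $c_n\varphi'-h'=(1-b_n\Phi')h^2$. By (\ref{outer}), $\Vert c_n\varphi'-h'\Vert_1\to0$. By Step 1, choose polynomials $p_n$ with $p_n(0)=0$ and $\vert p_n'\circ\varphi-c_n\vert\le1/n$. Since $\Vert\varphi'\Vert_1<\infty$,
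\begin{align}
\Vert(p_n\circ\varphi-h)'\Vert_1\to0.\label{approx}
\end{align}

\textit{Step 4: conclusion.} For $k\ge1$, the measure
\begin{align*}
V_k(dx):=\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,\IP(X_t\in dx)\,dt
\end{align*}
on $(0,\infty)$ has Laplace transform $\varphi^k$ for $\Re z>0$. By Fubini's theorem, $\int f\,dV_k=0$. So $p_n\circ\varphi-h$ is the Laplace transform of a linear combination $\kappa_n$ of the $V_k$ and $e^{-sx}dx$, and
\begin{align*}
\int f\,d\kappa_n=-\int_0^\infty f(x)e^{-sx}\,dx.
\end{align*}
The finite measure $xe^{-ax}\kappa_n(dx)$ has the integrable Fourier transform $-(p_n\circ\varphi-h)'(a+\ii y)$. By Fourier inversion it has a continuous density $q_n$, which vanishes on $(-\infty,0]$. Now (F4) and (\ref{approx}) give
\begin{align*}
\int e^{-ax}\,\vert\kappa_n\vert(dx)=\int_0^\infty\frac{\vert q_n(x)\vert}{x}\,dx\to0.
\end{align*}
As $f(x)=O(e^{-ax})$, it follows that $\int_0^\infty f(x)e^{-sx}dx=0$. This holds for all $s>0$, so $f=0$.\qed

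\subsection{Proof of Theorem \ref{main}, Part (1)}\label{app.suff}

We prove the following claim for non-empty $I\subseteq\{1,\dots,d\}$. If $g$ is continuous on $[0,\infty)^I$, $g(\bm x)=O(e^{-a\max_ix_i})$, and
\begin{align}
\IE\bigl[g\bigl((X_{i,t_i})_{i\in I}\bigr)\bigr]=0\quad\text{for all }\bm t\in[0,\infty)^I,\label{kernel}
\end{align}
then $g=0$. Part (1) follows by taking $g(\bm x):=(D-D')(e^{-x_1},\dots,e^{-x_d})$. For $a=1$ the growth bound is automatic, since $\vert D(\bm u)-D'(\bm u)\vert\le\min_iu_i$.

We use induction on $\vert I\vert$. The case $\vert I\vert=1$ is Proposition \ref{prop.single}, so let $\vert I\vert\ge2$.

\textit{Step 1: reduction to lines parallel to the diagonal.} For $t\ge0$, put
\begin{align*}
g_t(\bm y):=\IE\bigl[g\bigl((X_{i,t}+y_i)_{i\in I}\bigr)\bigr],\quad\bm y\in[0,\infty)^I.
\end{align*}
This function is continuous and obeys the same bound as $g$. Fix $j\in I$ and use (\ref{kernel}) with $t_j=t$ and $t_i\ge t$ for $i\ne j$. The increments after time $t$ are independent of $J_t$ and form a copy of the model. Hence the restriction of $g_t$ to $\{y_j=0\}$ satisfies (\ref{kernel}) for $I\setminus\{j\}$. By induction, $g_t(\bm y)=0$ whenever $\min_iy_i=0$.

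Now fix $\bm c\in[0,\infty)^I$ with $\min_ic_i=0$ and define
\begin{align*}
f(x):=g\bigl((c_i+x)_{i\in I}\bigr),\qquad m(t):=\max_{i\in I}\,(M_i(t)-c_i).
\end{align*}
The numbers $y_i:=c_i+m(t)-M_i(t)$ have minimum zero, and $X_{i,t}+y_i=c_i+m(t)+J_t$. Therefore
\begin{align}
\IE[f(m(t)+J_t)]=0,\quad t\ge0.\label{line}
\end{align}
Every point of $[0,\infty)^I$ is of the form $(c_i+x)_{i\in I}$ for such a $\bm c$ and some $x\ge0$. So it suffices to show that $f=0$. Note that $f$ is continuous and $f(x)=O(e^{-ax})$.

\textit{Step 2: backward induction along $m$.} The function $m$ is continuous and piecewise linear, with $m(0)=0$. Choose $0=s_0<\dots<s_n<s_{n+1}=\infty$ such that on each $[s_k,s_{k+1})$ its slope is one of the $\mu_i$. Suppose that $f$ vanishes on $[m(s_{k+1}),\infty)$, which is an empty condition for $k=n$. If $\mu_i$ is the slope on $[s_k,s_{k+1})$, then
\begin{align*}
\IE[f(m(s_k)+\mu_is+J_{s_k+s})]=0\quad\text{for all }s\ge0.
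\end{align*}
Indeed, for $s_k+s<s_{k+1}$ this is (\ref{line}), and for the remaining $s$ the argument of $f$ is at least $m(s_{k+1})$. Thus $\tilde f(y):=\IE[f(m(s_k)+y+J_{s_k})]$ satisfies $\IE[\tilde f(X_{i,s})]=0$ for all $s\ge0$. Proposition \ref{prop.single} gives $\tilde f=0$, and Lemma \ref{lem.shift} shows that $f$ vanishes on $[m(s_k),\infty)$. Descending from $k=n$ to $k=0$ yields $f=0$.\qed

\subsection{Proof of Theorem \ref{main}, Parts (2) and (3)}\label{app.nec}

Relabel the names so that $j=1$. Choose $z_1\ne z_2$ in $\IH_1$ with $\Phi_1(z_1)=\Phi_1(z_2)=:w$. Let $f(x):=e^{-z_1x}-e^{-z_2x}$ for $x\ge0$ and $f(x):=0$ for $x<0$. Then
\begin{align}
\IE[f(y+X_{1,s})]=e^{-ws}f(y),\quad y,s\ge0,\label{eigen}
\end{align}
and in particular $\IE[f(X_{1,s})]=0$.

\textit{Step 1: from measures to copulas.} Let $\sigma$ be a finite complex measure on $(0,\infty)^n$, $n\le d$, with survival function $\bar\sigma(\bm x):=\sigma(\prod_i(x_i,\infty))$. Call $\sigma$ \textit{invisible} if
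\begin{align*}
\IE[\bar\sigma(X_{1,t_1},\dots,X_{n,t_n})]=0\quad\text{for all }\bm t\in[0,\infty)^n.
\end{align*}
Write $\Exp$ for the unit exponential law. Let $\Vert\sigma\Vert$ be the least $c\in[0,\infty]$ such that all univariate margins of $\vert\sigma\vert$ are at most $c\Exp$.

For Part (2) it suffices to find a non-zero invisible $\sigma$ on $(0,\infty)^d$ with $\Vert\sigma\Vert<\infty$ whose univariate margins vanish. To see this, pass to the real or imaginary part and rescale, so that $\sigma$ is real, non-zero, and $\Vert\sigma\Vert\le1/2$. Its positive and negative parts $\sigma^\pm$ have the same margins $\chi_i\le\Exp/2$ and the same mass $p\le1/2$. Then
\begin{align*}
\sigma^\pm+(1-p)^{1-d}\bigotimes_{i=1}^d(\Exp-\chi_i)
\end{align*}
are two different laws for $(E_1,\dots,E_d)$ with unit exponential margins. They correspond to different trigger copulas, and they give the same default law because their difference is invisible.

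\textit{Step 2: two equal drifts.} Let $\mu_2=\mu_1$ and $L:=1+\mu_2/\min_i\mu_i$. Take non-zero smooth functions $b_2,\dots,b_d$, where $b_2$ has compact support in $(L,\infty)$ and the others have compact support in $(0,1)$. Put
\begin{align*}
g(\bm x):=f(x_1-x_2)\prod_{i=2}^db_i(x_i).
\end{align*}
The distributional derivative $f''$ consists of the atom $f'(0+)\delta_0$ and a density of order $e^{-y}$ on $(0,\infty)$. Consider the image of
\begin{align*}
b_2'(v)f'(y)\,dy\,dv-b_2(v)f''(dy)\,dv
\end{align*}
under $(y,v)\mapsto(v+y,v)$. Its survival function is
\begin{align*}
-\int_{x_2}^\infty\frac{d}{dv}\bigl(b_2(v)f(x_1-v)\bigr)\,dv=b_2(x_2)f(x_1-x_2).
\end{align*}
Let $\sigma$ be its product with the measures $-b_i'(x_i)\,dx_i$, $i\ge3$. Then $\bar\sigma=g\neq0$. The first margin of $\vert\sigma\vert$ has a density of order $e^{-x_1}$, and the others have bounded densities with compact support. So $\Vert\sigma\Vert<\infty$. The margins of $\sigma$ vanish because $g(\bm x)=0$ whenever a coordinate of $\bm x$ is zero.

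To check invisibility, distinguish three cases. If $t_1\le t_2$, then $f(X_{1,t_1}-X_{2,t_2})=0$. If $t_2\le t_i$ for some $i\ge3$, then $X_{i,t_i}<1$ implies $X_{2,t_2}\le\mu_2t_i+J_{t_i}<L$, so that $b_2(X_{2,t_2})b_i(X_{i,t_i})=0$. In the remaining case, $X_{1,t_1}-X_{2,t_2}$ is independent of $(X_{i,t_i})_{i\ge2}$ and distributed as $X_{1,t_1-t_2}$, so the factor $f$ has mean zero. This proves Part (2) when two drifts are equal.

\textit{Step 3: proof of Part (3).} Here $z_1$ and $z_2$ can be taken in the interior of $\IH_1$. By the open mapping theorem there are $z_3$ near $z_1$ and $z_4$ near $z_2$ with $\Phi_1(z_3)=\Phi_1(z_4)\ne w$. In Step 2, use instead
\begin{align*}
f(x):=(z_4-z_3)(e^{-z_1x}-e^{-z_2x})-(z_2-z_1)(e^{-z_3x}-e^{-z_4x}),\quad x\ge0.
\end{align*}
This function is non-zero, satisfies $\IE[f(X_{1,s})]=0$, and has $f(0)=f'(0+)=0$. The atom disappears, so $\sigma$ has a density that is $O(e^{-x_1})$ and compactly supported in $x_2,\dots,x_d$. The density is thus $O(e^{-x_1-\dots-x_d})$. As before, we may take $\sigma$ real. Under $D$, the law of $(E_1,\dots,E_d)$ has a density of at least $ce^{-x_1-\dots-x_d}$ for some $c>0$. Adding $\eps\sigma$ for small $\vert\eps\vert$ gives the required segment.

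\textit{Step 4: finite activity, inversion at the first default.} From now on let $\lambda:=\nu((0,\infty))<\infty$, with arbitrary positive drifts. We show that the time of the first default and the residual triggers can be given a prescribed complex law on a short time interval.

Fix $n\in\{2,\dots,d\}$ and $\theta>0$, and let
\begin{align*}
B:=\{\bm x\in(0,\infty)^n:\min_ix_i/\mu_i\le\theta\}.
\end{align*}
The complex measures on $B$ with $\Vert\sigma\Vert<\infty$ form a Banach space $\mathcal M$, since $\Vert\cdot\Vert$ dominates the total variation norm and is lower semicontinuous with respect to it. For $\bm x\in B$, define
\begin{align*}
\eta:=\inf\{t:X_{i,t}\ge x_i\text{ for some }i\le n\},\qquad Y_i:=(x_i-X_{i,\eta})^+,\qquad Z_i:=\mu_i\eta+Y_i.
\end{align*}
We have $0<\eta\le\theta$, and $\bm Y$ has a zero coordinate. Hence $\eta=\min_iZ_i/\mu_i$. So $\bm Z=\bm Z(\bm x)$ lies in $B$ and determines $(\eta,\bm Y)$. Set
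\begin{align*}
K\sigma:=\int_B\IP(\bm Z(\bm x)\in\cdot\,)\,\sigma(d\bm x).
\end{align*}
We claim that $K$ is invertible on $\mathcal M$ if $\theta$ is small.

Let $T_1<\dots<T_N$ be the jump times in $[0,\theta]$, and $T_0:=0$. If $N=0$, then $\bm Z=\bm x$. Therefore
\begin{align}
\vert K\sigma-\sigma\vert\le\lambda\theta\vert\sigma\vert+\int_B\IP(\bm Z(\bm x)\in\cdot\,,\,N\ge1)\,\vert\sigma\vert(d\bm x).\label{KI}
\end{align}
In general, $Z_i=\max\{\mu_i\eta,\,x_i-J_\eta\}$. If the first entry is strictly larger, then $X_{i,\eta}>x_i$, so $\eta$ is a jump time. Thus $Z_i$ is one of the numbers $x_i-J_{T_k}$, $0\le k\le N$, or one of the numbers $\mu_iT_k$, $1\le k\le N$.

Let $\Vert\sigma\Vert\le1$, so that $\vert\sigma\vert(B)\le\theta\sum_l\mu_l$. For a Borel set $A\subseteq(0,\infty)$, the last term of (\ref{KI}) assigns to $\{x_i\in A\}$ at most
\begin{align*}
&\IE\biggl[\mathbf 1_{\{N\ge1\}}\sum_{k=0}^N\Exp(A+J_{T_k})\biggr]+\vert\sigma\vert(B)\,\lambda\int_0^\theta\mathbf 1_A(\mu_it)\,dt\\
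&\qquad\le\lambda\theta\biggl(2+\frac{e^{\mu_i\theta}}{\mu_i}\sum_l\mu_l\biggr)\Exp(A).
\end{align*}
Here we used $\Exp(A+v)\le\Exp(A)$ for $v\ge0$ and $(N+1)\mathbf 1_{\{N\ge1\}}\le2N$. So $K-\mathrm{id}$ has operator norm $O(\theta)$. Fix $\theta$ so small that this norm is less than $1$ and $e^{\lambda\theta}<2$. Then $K$ is invertible by the Neumann series.

\textit{Step 5: finite activity, adding one name at a time.} We construct non-zero invisible measures $\sigma_n$ on $(0,\infty)^n$ with finite norm, whose margins vanish for $n\ge2$. By Step 1, $\sigma_d$ then completes the proof. Start with $\sigma_1(dx):=-f'(x)\,dx$, for $f$ as in (\ref{eigen}).

Given $\sigma_{n-1}$, let $f_1,\dots,f_{n-1}$ be the survival functions of its margins, and put $f_n:=0$. All of them are zero, except that $f_1=f$ if $n=2$. In either case,
\begin{align}
\IE[f_i(y+X_{i,s})]=e^{-ws}f_i(y),\quad y,s\ge0,\ i\le n.\label{eigen2}
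\end{align}
Let $b(t):=(\theta-2t)e^{-wt}$ on $(0,\theta]$. Let $\beta$ be the image of $b(t)\,dt\otimes\sigma_{n-1}(d\bm y)$ under the injective map $(t,\bm y)\mapsto t(\mu_1,\dots,\mu_n)+(\bm y,0)$. Since $b$ and $t$ are bounded, $\beta$ is a non-zero element of $\mathcal M$. Define
\begin{align*}
\sigma_n:=K^{-1}\beta\ne0.
\end{align*}
By construction, the image of $\sigma_n\otimes\IP$ under $(\eta,\bm Y)$ is $b(t)\,dt\otimes\sigma_{n-1}\otimes\delta_0$.

To prove invisibility, fix $t_1,\dots,t_n\ge0$. The strong Markov property at $\eta$ gives $\IP(x_i>X_{i,t_i}\text{ for all }i\le n)=\IE[\Gamma(\eta,\bm Y)]$, where
\begin{align*}
\Gamma(t,\bm y):=\IP(y_i>X_{i,t_i-t}\text{ for all }i\le n\text{ with }t_i\ge t).
\end{align*}
Consequently,
\begin{align*}
\IE[\bar\sigma_n(X_{1,t_1},\dots,X_{n,t_n})]=\int_0^\theta b(t)\int\Gamma(t,(\bm y,0))\,\sigma_{n-1}(d\bm y)\,dt.
\end{align*}
For $t\le t_n$ the integrand is zero. For $t>t_n$ the inner integral equals $\IE[\bar\sigma_{n-1}((X_{i,(t_i-t)^+})_{i<n})]$, which is zero because $\sigma_{n-1}$ is invisible. So $\sigma_n$ is invisible.

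Finally, let $h_i$ be the survival function of the $i$th margin of $\sigma_n$. It is bounded and continuous. By the strong Markov property at $\eta\le\theta$ and (\ref{eigen2}), for $y\ge0$,
\begin{align*}
\IE[h_i(y+X_{i,\theta})]=\int_0^\theta b(t)\,\IE[f_i(y+X_{i,\theta-t})]\,dt=e^{-w\theta}f_i(y)\int_0^\theta(\theta-2t)\,dt=0.
\end{align*}
By Lemma \ref{lem.shift}, $h_i$ vanishes on $[\mu_i\theta,\infty)$. Invisibility, with all other times set to zero, gives $\IE[h_i(X_{i,t})]=0$. Separating the event that there is no jump up to time $t$, we obtain
\begin{align*}
\vert h_i(\mu_it)\vert\le(e^{\lambda\theta}-1)\sup\vert h_i\vert,\quad0\le t\le\theta.
\end{align*}
Since $e^{\lambda\theta}-1<1$, this forces $h_i=0$.\qed

\subsection{Proof of Corollary \ref{cor.cond}}\label{app.cor}

Let $z\ne z'$ be in $\IH_a$ and $x>0$. On the segment from $z$ to $z'$, the function $\zeta\mapsto e^{-\zeta x}$ is non-constant and has modulus at most $e^{-ax}$. Hence $\vert e^{-zx}-e^{-z'x}\vert<xe^{-ax}\vert z-z'\vert$, and so
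\begin{align}
\vert\Psi(z)-\Psi(z')\vert<\vert z-z'\vert\int xe^{-ax}\,\nu(dx).\label{Lip}
\end{align}
Thus $\Phi_i$ is injective on $\IH_a$ if the integral is at most $\mu_i$. With $a=1$, Theorem \ref{main} (1) gives Part (1). Under the condition of Part (2), $\mu_i\ge\Psi(1)$ for all $i$. Since $1-e^{-x}\ge xe^{-x}$, Part (1) applies.

For Part (3) we use a standard argument for Stieltjes transforms, compare Thale (1956). There is a measure $\gamma\ne0$ on $(0,\infty)$ with $\Psi(z)=\int z/(z+s)\,\gamma(ds)$, see Schilling et al.\ (2012, Theorem 6.2). So $\Im\Phi_i(z)$ has the sign of $\Im z$, and $\Phi_i$ is strictly increasing on $(0,\infty)$. By conjugation, it remains to separate points $z\ne z'$ of the open first quadrant. For these,
\begin{align*}
\frac{\Phi_i(z)-\Phi_i(z')}{z-z'}=\mu_i+\int\frac{s}{(z+s)(z'+s)}\,\gamma(ds).
\end{align*}
The integrand has argument in $(-\pi,0)$. The quotient therefore has negative imaginary part and is not zero.\qed

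\subsection{Proof of Proposition \ref{prop.gen}}\label{app.gen}

We prove the claim of Appendix \ref{app.suff}, with $a=1$, simultaneously for all models that satisfy the hypotheses. These hypotheses persist when names are deleted. Since the $M_i$ are unbounded, they also persist when the model is restarted at a time $t$, that is, for $M_i(t+\cdot)-M_i(t)$ and $\Lambda(t+\cdot)-\Lambda(t)$. Step 1 of Appendix \ref{app.suff} therefore applies, with the induction hypothesis used for the restarted model.

Both the case $\vert I\vert=1$ and the induction step now reduce to showing that (\ref{line}) implies $f=0$. Here $f(x)=O(e^{-x})$, and $m$ is an increasing homeomorphism of $[0,\infty)$ with $m\ge\min_iM_i$. Fix $x\ge0$ and define
\begin{align*}
F(s):=\sum_{k=0}^\infty e^{kH}f(x+kH)\frac{s^k}{k!},\qquad t_n:=m^{-1}(x+nH),\qquad s_n:=e^{-H}\Lambda(t_n).
\end{align*}
The numbers $e^{kH}\vert f(x+kH)\vert$ are bounded by some $c$. So $\vert F^{(n)}(s)\vert\le ce^s$ for all $n$ and $s\ge0$. By (\ref{line}),
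\begin{align*}
F^{(n)}(s_n)=e^{nH}\sum_{k=0}^\infty f(m(t_n)+kH)\frac{\Lambda(t_n)^k}{k!}=0.
\end{align*}
Hence $F^{(k)}(v)=-\int_v^{s_k}F^{(k+1)}(u)\,du$. The $s_k$ are non-decreasing, so iteration expresses $F(0)$, up to sign, as an integral of $F^{(n)}(v_n)$ over a subset of the simplex $0\le v_1\le\dots\le v_n\le s_n$. This gives Gontcharoff's estimate
\begin{align}
\vert f(x)\vert=\vert F(0)\vert\le ce^{s_n}\frac{s_n^n}{n!}\le c\Bigl(\frac{s_n}{n}\,e^{1+s_n/n}\Bigr)^n.\label{Gon}
\end{align}
For large $t$ and $n:=\lfloor(m(t)-x)/H\rfloor$ we have $t_n\le t$, and thus
\begin{align*}
\frac{s_n}{n}\le\frac{He^{-H}\Lambda(t)}{m(t)-x-H}.
\end{align*}
By (\ref{liminf}), $\liminf_ns_n/n<\varrho_0$. The right-hand side of (\ref{Gon}) therefore tends to zero along a subsequence, and $f(x)=0$.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
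\item Abbring, J.\,H. (2012). Mixed hitting-time models. \textit{Econometrica} 80, 783--819.
\item Abbring, J.\,H. and Yu, Y. (2026). Interdependent hitting times. arXiv:2606.06251.
\item Boas, R.\,P. (1954). \textit{Entire Functions}. Academic Press.
\item Duren, P.\,L. (1970). \textit{Theory of $H^p$ Spaces}. Academic Press.
\item Garnett, J.\,B. (1981). \textit{Bounded Analytic Functions}. Academic Press.
\item Gontcharoff, W. (1930). Recherches sur les d\'eriv\'ees successives des fonctions analytiques. \textit{Ann. Sci. \'Ecole Norm. Sup.} 47, 1--78.
\item Gueye, D., Helali, S. and Wade, M. (2026). Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.
\item Gueye, D. and Quintos, A. (2025). A multivariate generalized Cox model for dependent and simultaneous default times. arXiv:2508.05022.
\item Hille, E. and Tamarkin, J.\,D. (1935). On the absolute integrability of Fourier transforms. \textit{Fund. Math.} 25, 329--352.
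\item Hofert, M. and Vrins, F. (2010). Sibuya copulas. arXiv:1008.2292.
\item Hull, J. and White, A. (2008). Dynamic models of portfolio credit risk: a simplified approach. \textit{J. Derivatives} 15(4), 9--28.
\item Li, D.\,X. (2000). On default correlation: a copula function approach. \textit{J. Fixed Income} 9(4), 43--54.
\item Mai, J.-F., Schenk, S. and Scherer, M. (2016). Exchangeable exogenous shock models. \textit{Bernoulli} 22, 1278--1299.
\item Mai, J.-F. and Scherer, M. (2009). L\'evy-frailty copulas. \textit{J. Multivariate Anal.} 100, 1567--1585.
\item Newman, D.\,J. (1964). Generators in $l_1$. \textit{Trans. Amer. Math. Soc.} 113, 393--396.
\item Newman, D.\,J., Schwartz, J.\,T. and Shapiro, H.\,S. (1963). On generators of the Banach algebras $l_1$ and $L_1(0,\infty)$. \textit{Trans. Amer. Math. Soc.} 107, 466--484.
\item Rudin, W. (1987). \textit{Real and Complex Analysis}, 3rd edition. McGraw-Hill.
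\item Schilling, R.\,L., Song, R. and Vondra\v{c}ek, Z. (2012). \textit{Bernstein Functions}, 2nd edition. De Gruyter.
\item Sch\"onbucher, P.\,J. and Schubert, D. (2001). Copula-dependent default risk in intensity models. Working paper, University of Bonn.
\item Sloot, H. (2020). The deFinetti representation of generalised Marshall--Olkin sequences. \textit{Depend. Model.} 8, 107--118.
\item Thale, J.\,S. (1956). Univalence of continued fractions and Stieltjes transforms. \textit{Proc. Amer. Math. Soc.} 7, 232--244.
\end{list}

\end{document}
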